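# A SHORT PROOF OF LIPSCHITZ STABILITY FOR NONDEGENERATE OPTIMIZATION PROBLEMS WITH MULTIPLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Shapiro proved that the solution set of a finite dimensional parameterized problem with $C^{1,1}$ data is upper Lipschitz at a reference parameter. Their assumptions are that the reference solution set is nonempty and satisfies second order growth, that its points are nondegenerate in $C^{1,1}$ coordinates, and that nearby solution sets are uniformly bounded. We prove this theorem directly, by completing a parallelogram. The proof makes no change of variables and invokes no stability theorem. Its tools are the contraction principle and elementary calculus.

**Key words.** parameterized optimization, nonisolated minima, upper Lipschitz continuity, second order growth, nondegeneracy

**AMS subject classifications.** 90C30, 90C31

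## 1. Introduction.

Let $U$ be a normed space, let $K\subset\mathbb R^n$ be closed, and let $f:\mathbb R^m\times U\to\mathbb R$ and $G:\mathbb R^m\times U\to\mathbb R^n$ be continuously differentiable. To each $u\in U$ corresponds the problem

$$\min_{x\in\Phi(u)} f(x,u),\qquad \Phi(u):=\{x\in\mathbb R^m: G(x,u)\in K\}. \tag{$P_u$}$$

Write $\mathcal S(u)$ for its set of optimal solutions. Throughout, $u_0$ is a parameter for which $S_0:=\mathcal S(u_0)$ is nonempty, and $f_0$ is the optimal value of $(P_{u_0})$. The multifunction $\mathcal S$ is *Lipschitz stable*, or *upper Lipschitz*, at $u_0$ if, for some $\alpha>0$ and all $u$ near $u_0$,

$$\operatorname{dist}(x,S_0)\le\alpha\|u-u_0\|\qquad\text{for all }x\in\mathcal S(u). \tag{1.1}$$

Since $S_0$ is closed, (1.1) is equivalent to $\mathcal S(u)\subset S_0+\alpha\|u-u_0\|B$, where $B$ is the closed unit ball.

Bonnans and Shapiro [1, Theorem 3.2] gave sufficient conditions for (1.1) that allow $S_0$ to have nonisolated points. Their result is Theorem 3.1 below. To prove it they construct a family of local diffeomorphisms that makes the feasible set independent of $u$. They obtain joint $C^{1,1}$ regularity of this family from the implicit function theorem, carry the growth condition over to the new variables, and apply Shapiro's estimate for fixed feasible sets [9, Lemma 2.1]. They also rely on the known fact that limits of perturbed solutions belong to $S_0$.

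The proof given here needs none of these ingredients. Take $x\in\mathcal S(u)$ and a nearest point $s\in S_0$, and put $t=\|u-u_0\|$ and $d=\|x-s\|$. Nondegeneracy lets us move $s$ by $O(t)$ so as to offset exactly the effect of $u$ on the locally relevant constraints. We then move $x$ by the opposite vector. The resulting point is feasible and optimal for $(P_{u_0})$ up to errors $O(td)$, and second order growth gives $d=O(t)$. Section 2 supplies the one lemma required, and section 3 carries out the argument.

## 2. Nondegeneracy.

The following notion is that of [1, Definition 2.1]. A related one was introduced earlier by Robinson [7].

DEFINITION 2.1. *A point $x_0\in\Phi(u_0)$ is nondegenerate if there are a neighborhood $V$ of $G(x_0,u_0)$, a continuously differentiable mapping $\Xi:V\to\mathbb R^k$, and a set $C\subset\mathbb R^k$ such that $K\cap V=\Xi^{-1}(C)$ and $D_xH(x_0,u_0)$ is onto, where $H:=\Xi\circ G$.*

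This covers linear independence of the active constraint gradients in nonlinear programming, as well as the usual nondegeneracy condition of semidefinite programming [1, Examples 3 and 4]. The definition implies that, for $(x,u)$ near $(x_0,u_0)$,

$$x\in\Phi(u)\iff H(x,u)\in C. \tag{2.1}$$

We use surjectivity only to correct a small error in the value of $H$. The next statement is an elementary case of the classical theorem of Lyusternik [6] and Graves [3], and we include its standard proof.

LEMMA 2.2. *Let $x_0$, $H$, and $C$ be as in Definition 2.1. Suppose that $(a_j,u_j)\to(x_0,u_0)$ and that $p_j\to H(x_0,u_0)$ with $p_j\in C$. Then for large $j$ there are points $b_j\in\Phi(u_j)$ such that*

$$H(b_j,u_j)=p_j,\qquad \|b_j-a_j\|=O(\|H(a_j,u_j)-p_j\|).$$

*Proof.* Let $R$ be a linear right inverse of $D_xH(x_0,u_0)$, and put $r_j:=\|H(a_j,u_j)-p_j\|$, so that $r_j\to0$. On the ball $\{q\in\mathbb R^k:\|q\|\le 2r_j\}$ consider

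$$\varphi_j(q):=q+p_j-H(a_j+Rq,u_j).$$

For large $j$ the derivative $I-D_xH(a_j+Rq,u_j)R$ has norm at most $1/2$ on this ball. As $\|\varphi_j(0)\|=r_j$, the mapping $\varphi_j$ is a contraction of the ball into itself, and so has a fixed point $q_j$. The point $b_j:=a_j+Rq_j$ satisfies $H(b_j,u_j)=p_j$ and $\|b_j-a_j\|\le2\|R\|r_j$. For large $j$ it lies in $\Phi(u_j)$ by (2.1). □

## 3. Stability analysis.

A mapping is of class $C^{1,1}$ if it has a locally Lipschitz derivative. *Second order growth* means that, for some $c>0$ and some neighborhood $\mathcal N$ of $S_0$,

$$f(x,u_0)\ge f_0+c\,\operatorname{dist}(x,S_0)^2\qquad\text{for all }x\in\Phi(u_0)\cap\mathcal N. \tag{3.1}$$

THEOREM 3.1 (Bonnans and Shapiro [1]). *Let $S_0$ be nonempty, and assume that*

(i) *$f$ and $G$ are of class $C^{1,1}$;*

(ii) *condition* (3.1) *holds;*

(iii) *each point of $S_0$ is nondegenerate, with a mapping $\Xi$ of class $C^{1,1}$;*

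(iv) *the sets $\mathcal S(u)$, for $u$ near $u_0$, lie in a common bounded set.*

*Then $\mathcal S$ is Lipschitz stable at $u_0$.*

*Proof.* If not, there are $u_j\to u_0$ and $x_j\in\mathcal S(u_j)$ such that

$$d_j:=\operatorname{dist}(x_j,S_0)>j\,t_j,\qquad\text{where } t_j:=\|u_j-u_0\|. \tag{3.2}$$

Choose $s_j\in S_0$ with $\|x_j-s_j\|=d_j$. By (iv) the sequence $x_j$ is bounded, and hence so is $s_j$. After passing to a subsequence, $x_j\to\bar x$ and $s_j\to x_0\in S_0$. Let $H$ and $C$ be given by the nondegeneracy of $x_0$. By (i) and (iii), the mappings $f$ and $H$ and their derivatives are Lipschitz near $(x_0,u_0)$. In what follows $j$ is large.

*Step 1: move $s_j$ into $\Phi(u_j)$.* Apply Lemma 2.2 at $(s_j,u_j)$ with $p_j=H(s_j,u_0)$, which belongs to $C$ by (2.1). We obtain $v_j\in\Phi(u_j)$ with

$$H(v_j,u_j)=H(s_j,u_0),\qquad \|v_j-s_j\|=O(t_j). \tag{3.3}$$

Since $x_j$ is optimal,

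$$f(x_j,u_j)\le f(v_j,u_j). \tag{3.4}$$

In the limit this gives $f(\bar x,u_0)\le f_0$, and $\bar x\in\Phi(u_0)$ because $K$ is closed. Thus $\bar x\in S_0$. Consequently $d_j\le\|x_j-\bar x\|\to0$ and $\bar x=x_0$.

*Step 2: complete the parallelogram.* Put $h_j:=x_j-v_j$ and $w_j:=s_j+h_j$. Then $\|h_j\|\le d_j+O(t_j)=O(d_j)$, and in particular $w_j\to x_0$. For $g=f$ and for $g=H$ we have

$$
\begin{aligned}
&[g(w_j,u_0)-g(s_j,u_0)]-[g(x_j,u_j)-g(v_j,u_j)]\\
&\qquad=\int_0^1\big[D_xg(s_j+\tau h_j,u_0)-D_xg(v_j+\tau h_j,u_j)\big]h_j\,d\tau=O(t_jd_j),
\end{aligned}
\tag{3.5}
$$

because the two arguments of $D_xg$ are $O(t_j)$ apart. Using (3.3) when $g=H$ and (3.4) when $g=f$, we find

$$H(w_j,u_0)=H(x_j,u_j)+O(t_jd_j),\qquad f(w_j,u_0)\le f_0+O(t_jd_j). \tag{3.6}$$

*Step 3: move $w_j$ into $\Phi(u_0)$.* Apply Lemma 2.2 at $(w_j,u_0)$ with $p_j=H(x_j,u_j)$, which belongs to $C$ by (2.1). By (3.6) we obtain $z_j\in\Phi(u_0)$ with $\|z_j-w_j\|=O(t_jd_j)$. Since $w_j-x_j=s_j-v_j$, it follows that $\|z_j-x_j\|=O(t_j)=o(d_j)$. Hence $z_j\in\mathcal N$ and $\operatorname{dist}(z_j,S_0)\ge d_j/2$. Now (3.1), the Lipschitz continuity of $f$, and (3.6) yield

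$$\frac c4\,d_j^2\le f(z_j,u_0)-f_0\le f(w_j,u_0)-f_0+O(t_jd_j)\le O(t_jd_j).$$

As $d_j>0$, we conclude that $d_j=O(t_j)$, contrary to (3.2). □

The convexity of $K$, assumed in [1], was not used. The extension to approximate solutions mentioned at the end of [1] also follows. Assume (i)–(iii) and fix a bounded set $Q\subset\mathbb R^m$. Then there is $\alpha>0$ such that, for $u$ near $u_0$ and small $\varepsilon\ge0$, every $x\in Q\cap\Phi(u)$ with $f(x,u)\le\inf_{\Phi(u)}f(\cdot,u)+\varepsilon$ satisfies

$$\operatorname{dist}(x,S_0)\le\alpha\big(\|u-u_0\|+\sqrt\varepsilon\,\big).$$

To see this, repeat the proof with $\varepsilon_j$-optimal points $x_j\in Q$ and with $t_j:=\|u_j-u_0\|+\sqrt{\varepsilon_j}\to0$. The right side of (3.4) gains the term $\varepsilon_j\le t_j^2\le t_jd_j$, which vanishes in the limit in Step 1 and is absorbed in (3.6).

The comparison of four objective values comes from Shapiro [9, Lemma 2.1]. If $G$ does not depend on $u$, one can take $v_j=s_j$ and $z_j=w_j=x_j$, and the proof reduces to that comparison. The idea of holding the values of $\Xi\circ G$ fixed as $u$ varies underlies the change of variables in [1]. What is added here is that the single identity (3.5), applied to the constraints as well as to the objective, replaces that change of variables. The corrected points $v_j$ and $z_j$ then need not be unique or depend smoothly on anything. Taking the coordinates at the limit of $s_j$ also makes the convergence of $x_j$ to $S_0$ a by-product of Step 1.

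For polyhedral $K$, the theorem is attributed in [1] to Shapiro [8], under additional assumptions, and to Klatte [4]. We rely on that account and have not compared our argument with their proofs of this special case. Among later works, Klatte and Kummer [5] treat Hölder estimates for nonisolated minima, and Gfrerer and Klatte [2] estimate the distance to a single reference solution under disjunctive constraints.
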